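# The Convergence Rate of Sequential Bayesian Quadrature with the Gaussian Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast sequential Bayesian quadrature converges with the Gaussian kernel in $\mathbb R^d$. The known general guarantee is $n^{-1/2}$, while experiments suggest a rate faster than $1/n$. We show that if the candidates are random, or are perturbed by inverse-polynomial noise, the algorithm attains the optimal rate. This rate is $\exp(-\Theta(n^{1/d}\log n))$ for continuous compactly supported densities and $\exp(-\Theta(n^{1/d}))$ for Gaussian mixtures. For arbitrary candidates and $d\ge3$, we show that no rate faster than $1/n$ holds, and that $n^{-1/2}$ is sharp for signed measures.

## 1 Introduction

Bayesian quadrature is a standard tool for integrating functions that are expensive to evaluate [1]. It places a Gaussian process prior on the integrand and reports the posterior law of the integral. It is used to compute model evidence, to propagate uncertainty through simulators, and to replace a large data set by a few weighted points.

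In all these uses, the main decision is where to evaluate. Sequential Bayesian quadrature (SBQ) adds one node at a time, choosing the candidate that most reduces the posterior variance of the integral. Huszár and Duvenaud [2] ran it with the Gaussian kernel and observed an error that decays faster than $1/n$. To our knowledge, this observation has been neither proved nor refuted for the Gaussian kernel in more than one dimension.

### 1.1 Related Work

Santin, Karvonen and Haasdonk [3] identified SBQ with $f/P$-greedy interpolation and proved the rate $n^{-1/2}$ for bounded kernels. The survey [4, Section 5.2] states a Monte Carlo rate for SBQ and describes it as likely conservative. Near-geometric rates hold for nearly atomic measures under additional conditions [5].

Other selection rules are better understood. Maximizing the pointwise posterior variance gives the rate $\exp(-cn^{1/d})$ for the Gaussian kernel [6], as do adaptive rules that stay close to it [7]. Wenzel, Santin and Haasdonk [8] extended this to the $\beta$-greedy family. Their exponent is divided by $\max(1,\beta)$, and SBQ is the case $\beta=\infty$, where only $n^{-1/2}$ remains.

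Very recently, [9] gave entropy-based bounds for this family. It also showed that SBQ attains the optimal algebraic rate for Sobolev kernels and doubling measures, a result that does not cover the Gaussian kernel. In one dimension, Gaussian interpolation converges rapidly for arbitrary distinct nodes in an interval [10]. This fails for $d\ge2$, where all nodes can lie on a hypersurface.

### 1.2 Our contribution

We consider two questions. (1) Is SBQ with the Gaussian kernel rate-optimal when it is run over random candidates, or with slightly perturbed nodes? (2) Does greediness alone guarantee a rate faster than $1/n$?

The first answer is yes. With high probability, *every* choice of $n$ nodes from polynomially many slightly random points is optimal up to the constant in the exponent.

The second answer is no for $d\ge3$. The error after $n$ steps can be of order $1/n$ even when two of the candidates give an exact rule. For signed measures it can be of order $n^{-1/2}$, which matches [3]. We also construct a single instance that is slow for infinitely many $n$. These examples use countable candidate sets, and we do not determine the rate of unperturbed maximization over a whole cube.

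Section 2 fixes notation. Section 3 proves the optimal rates, and Section 4 gives the lower bounds. Section 5 concludes, and the longer proofs are in Section 6.

## 2 Preliminaries

### 2.1 Bayesian quadrature

Let $f$ be the centered Gaussian process on $\mathbb R^d$ with covariance $k(x,y)=\exp(-|x-y|^2/2)$. Other length scales reduce to this one by rescaling. Let $\mu$ be a finite signed measure and $Z=\int f\,d\mu$. We write $B_R$ for the closed ball of radius $R$ about the origin, and $u_1,\dots,u_d$ for the standard basis.

Conditioning on a finite set $S$ means conditioning on $(f(x))_{x\in S}$. Define
$$e(S)^2=\operatorname{Var}(Z\mid S),\qquad P_S(x)^2=\operatorname{Var}(f(x)\mid S)\le1 .$$
Then $e(S)$ is the worst-case error of the optimally weighted rule with nodes $S$, over the unit ball of the reproducing kernel Hilbert space $\mathcal H$ of $k$. By Minkowski's inequality,
$$e(S)\le\int P_S\,d|\mu| .\tag{1}$$

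### 2.2 The sequential algorithm

The *gain* of a point $x\notin S$ is
$$G(x\mid S)=e(S)^2-e(S\cup\{x\})^2=\frac{\operatorname{Cov}(Z,f(x)\mid S)^2}{P_S(x)^2}.$$
Maximizing it is the same as maximizing the conditional mutual information between $Z$ and $f(x)$.

**Algorithm 1 (SBQ).** *Input:* a measure $\mu$ and a candidate set $\mathcal X$.

1. Set $S_0=\emptyset$.
2. For $n=1,2,\dots$, choose $x_n\in\arg\max_{x\in\mathcal X\setminus S_{n-1}}G(x\mid S_{n-1})$ and set $S_n=S_{n-1}\cup\{x_n\}$.

We write $e_n=e(S_n)$ and assume exact arithmetic throughout.

Suppose $\mu$ is supported on $\mathcal X$ and has total variation at most one. The identity $e(S)^2=\int\operatorname{Cov}(Z,f(x)\mid S)\,d\mu(x)$ shows that the best gain is at least $e(S)^4$. Induction then gives the known bound
$$e_n\le(n+1)^{-1/2}.\tag{2}$$

### 2.3 Geometric and analytic representation

We regard random variables as vectors in $L^2$. A conditional variance is then the squared norm of a residual after orthogonal projection. The map $x\mapsto f(x)$ is smooth in $L^2$. The variables $\partial^\alpha f(x)$, for distinct pairs $(\alpha,x)$, are linearly independent because $k$ has a positive spectral density.

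The space $\mathcal H$ consists of the functions $\exp(-|x|^2/2)F(x)$ with
$$F(x)=\sum_\alpha F_\alpha x^\alpha,\qquad \|F\|^2:=\sum_\alpha\alpha!\,F_\alpha^2<\infty ,$$
and $\|F\|$ is the norm of such a function. By Cauchy–Schwarz, $F$ is entire and $|F(z)|\le\|F\|\exp(|z|^2/2)$ on $\mathbb C^d$. We use the standard formulas
$$\widetilde P_S(x):=\exp(|x|^2/2)P_S(x)=\sup_F|F(x)|,\qquad e(S)=\sup_F\Big|\int\exp(-|x|^2/2)F\,d\mu\Big|,\tag{3}$$
where $F$ ranges over the functions with $\|F\|\le1$ that vanish on $S$.

## 3 Optimal rates via compression

We need only a little randomness, in the spirit of smoothed analysis [11].

**Assumption 1.** The nodes are chosen among random points $X_1,\dots,X_M$. For each $j$, the conditional law of $X_j$ given $X_1,\dots,X_{j-1}$ has a density bounded by $K\ge1$.

This covers three ways of running SBQ.

- The candidates are sampled from a bounded density, either once or afresh at each step.
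- The candidates form an arbitrary grid or data set, and each is moved by independent noise, uniform on a cube of side $\sigma\le1$. Then $K=\sigma^{-d}$.
- The gain is maximized over any domain, exactly or approximately, and each maximizer is moved by such noise before it is evaluated. Then $M=n$.

### 3.1 Two deterministic lemmas

The first lemma says that every node set is almost determined by a small subset.

**Lemma 1.** Let $E\ge1$ be an integer, let $m=\binom{E+d}{d}$, and let $S\subset B_R$ be finite with $|S|\ge m$. Then some $S'\subset S$ of size $m$ satisfies
$$\widetilde P_{S'}(x)\le(m+1)\tau\quad\text{for all }x\in S,\qquad\text{where }\tau^2=\sum_{j>E}\frac{R^{2j}}{j!}.$$

*Proof.* Among the vectors $(x^\alpha)_{|\alpha|\le E}$, $x\in S$, choose a basis of their span with maximal volume. By Cramer's rule, each of the vectors is a combination of this basis with coefficients in $[-1,1]$. Extend the corresponding points to a set $S'\subset S$ of size $m$.

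Let $\|F\|\le1$ with $F=0$ on $S'$, and let $F_E$ be its Taylor polynomial of degree $E$. By Cauchy–Schwarz, $|F-F_E|\le\tau$ on $B_R$. Hence $|F_E|\le\tau$ on $S'$, so $|F_E|\le m\tau$ on $S$, and $|F|\le(m+1)\tau$ on $S$. ∎

The second lemma says that a function which is not small at one point can be very small only on a set of small volume.

**Lemma 2.** Let $\|F\|\le1$ and $\theta\in(0,1)$, and let $D,r>0$ satisfy $\rho:=\sqrt D/(3r)\ge8$. If $|F(x_0)|>\rho^{-D}$ for some $x_0\in B_r$, then
$$\operatorname{vol}\{x\in B_r:\ |F(x)|<\rho^{-9D}\theta^{3D}\}\le4d\theta\operatorname{vol}(B_r).$$

*Proof.* See Appendix 6.1. ∎

### 3.2 Convergence rate

We combine the lemmas through a sample compression argument [12]. If $S$ were a poor design, the points of $S\setminus S'$ would all lie in a tiny set determined by $S'$. This is unlikely enough to survive a union bound over all choices of $S$.

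**Theorem 1.** Let Assumption 1 hold. Let $R\ge1$, $\zeta\in(0,1)$ and $\Lambda=\log(K^2M^3/\zeta)$. With probability at least $1-\zeta$, the following holds for every $D\ge\max(d,576R^2)$ and every $S\subset\{X_1,\dots,X_M\}\cap B_R$. If
$$|S|\ge2D^d\Big(10+\frac{3\Lambda}{\log\rho}\Big)^d,\qquad\text{where }\rho=\frac{\sqrt D}{3R},\tag{4}$$
then
$$P_S(x)\le\Big(\frac{3\max(R,|x|)}{\sqrt D}\Big)^{D}\qquad\text{for all }|x|\le\frac{\sqrt D}{24}.$$

*Proof.* See Appendix 6.2. ∎

**Corollary 1.** Fix $d$, $a\ge1$ and $\mu$, and let Assumption 1 hold with $K,M\le n^a$. There are $c>0$ and $n_0$, depending only on $d$, $a$ and $\mu$, such that the following holds for $n\ge n_0$ with probability at least $1-n^{-a}$. Every set $S$ of $n$ of the points, each of norm at most $n^{1/(4d)}$, satisfies:

1. $e(S)\le\exp(-cn^{1/d}\log n)$ if $\mu$ has compact support;
2. $e(S)\le\exp(-cn^{1/d})$ if $|\mu|$ has sub-Gaussian tails.

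In particular, these bounds hold for the nodes selected by SBQ from such points.

*Proof.* Take $R=n^{1/(4d)}$, $\zeta=n^{-a}$ and $D=n^{1/d}/(20+180ad)$. We have $\Lambda\le6a\log n$. For large $n$ we also have $D\ge\max(d,576R^2)$ and $\rho\ge n^{1/(5d)}$. Thus $3\Lambda/\log\rho\le90ad$, and (4) holds.

If $\mu$ is supported in $B_R$, then (1) gives $e(S)\le\rho^{-D}|\mu|(\mathbb R^d)$. In general, it gives
$$e(S)\le8^{-D}|\mu|(\mathbb R^d)+|\mu|\{|x|>\sqrt D/24\}.\qquad∎$$

**Remark 1.** For large $n$, the restriction on the norms is automatic on a bounded domain. It holds with high probability for candidates drawn from a sub-Gaussian law.

**Remark 2.** Much weaker noise still gives superpolynomial convergence. Since $\log\rho>2$, the choice $D=n^{1/d}/(20+3\Lambda)$ satisfies (4) whenever $D\ge\max(d,576R^2)$. If the nodes and a probability measure $\mu$ lie in $B_R$, then $e_n\le8^{-D}$. Noise of size $\exp(-n^{1/(2d)})$ therefore already gives the rate $\exp(-cn^{1/(2d)})$.

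### 3.3 Optimality

The classical argument with a squared polynomial shows that only the constant $c$ in Corollary 1 can be improved.

**Proposition 1.** Let $\mu$ be a positive measure, and let $S$ be any set of $n\ge2$ points.

1. If $\mu$ dominates a positive multiple of Lebesgue measure on some cube, then $e(S)\ge\exp(-Cn^{1/d}\log n)$.
2. If $\mu$ dominates a positive multiple of a nondegenerate Gaussian measure, then $e(S)\ge\exp(-Cn^{1/d})$.

The constant $C$ depends only on $d$ and $\mu$.

*Proof.* See Appendix 6.3. ∎

## 4 Slow convergence via prescribed gains

The gain is normalized by $P_S(x)^2$, so a point that is almost determined by the current nodes can still be attractive. We use this to build a cluster of candidates that releases information about $Z$ in many small portions.

### 4.1 Prescribing the gains

Take points that are very close together on a curve. Observing any $j+1$ of them amounts to observing the first $j+1$ Taylor coefficients of $f$ along the curve. By bending the curve, we control what each coefficient reveals. The result is reminiscent of the theorem that GMRES can follow any prescribed convergence curve [13].

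**Lemma 3.** Let $d\ge2$, let $T$ be finite, let $c\notin T$, and put $A=\partial_2f(c)$. Suppose that
$$V:=\operatorname{Var}(Z\mid T\cup\{c\})>0,\qquad\operatorname{Var}(Z-\lambda A\mid T\cup\{c\})\le V/4\ \text{ for some }\lambda\in\mathbb R.$$
Let $g_1,\dots,g_N\ge0$ have sum at most $V/2$, and let $\varepsilon>0$.

Then there is a set $Q\ni c$ of $N+1$ points in the plane $c+\operatorname{span}(u_1,u_2)$, disjoint from $T$ and within distance $\varepsilon$ of $c$, with the following property. For $0\le j\le N$, every $Q'\subset Q$ of size $j+1$ satisfies
$$\big|\operatorname{Var}(Z\mid T\cup Q')-(V-g_1-\dots-g_j)\big|<\varepsilon .$$

*Proof.* See Appendix 6.4. ∎

### 4.2 Hiding the support of the measure

From now on $d\ge3$. Let $\Pi=\{x:x_3=0\}$, and call a set *symmetric* if it is invariant under reflection in $\Pi$.

We place the measure on two mirror images. An observation at either one is contaminated by the odd part of $f$, which nodes in $\Pi$ never reveal. The algorithm therefore prefers the small gains of a cluster in $\Pi$.

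**Proposition 2.** Let $T$ be finite and symmetric, let $c\in\Pi\setminus T$, and put $\kappa=\operatorname{Var}(\partial_3f(c)\mid T)/600>0$. Fix $r>0$. For all large $N$, there are points $q_1,\dots,q_N,c'\in\Pi$ and mirror images $p_+,p_-$, all distinct, outside $T$ and within distance $r$ of $c$, such that the following holds for $\mu=(\delta_{p_+}+\delta_{p_-})/2$.

1. Started from the node set $T$ with these $N+3$ candidates, SBQ selects $q_1,\dots,q_N$, and then $p_+$ and $p_-$ in either order.
2. Each of these choices is a strict maximizer, apart from the tie between $p_+$ and $p_-$.
3. $e(T\cup\{q_1,\dots,q_N\})\ge\kappa/N$.

*Proof.* See Appendix 6.5. ∎

### 4.3 Lower bounds

**Theorem 2.** Let $d\ge3$ and let $n$ be large.

1. There are $n+3$ candidates in $B_1$, and a measure $\mu$ uniform on two of them, for which every run of SBQ has $e_n\ge1/(600n)$.
2. There are $n+3$ candidates in $B_1$, and a signed measure of total variation one on three of them, for which every run has $e_n\ge1/(30\sqrt n)$.

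*Proof.* The first part is Proposition 2 with $T=\emptyset$ and $c=0$. For the second part, see Appendix 6.6. ∎

By (2), the worst-case rate for signed measures is therefore $\Theta(n^{-1/2})$. Equivalently, this is the worst-case rate of $f/P$-greedy Gaussian interpolation on the absolutely convex hull of the dictionary.

The instances in Theorem 2 depend on $n$. The unused point $c'$ in Proposition 2 lets us nest them.

**Theorem 3.** Let $d\ge3$, and let $\omega_n\to0$ arbitrarily slowly. There are a compact set $\mathcal X\subset B_1$ and a probability measure on $\mathcal X$ for which every run of SBQ has $e_n\ge\omega_n/n$ for infinitely many $n$.

*Proof.* See Appendix 6.7. ∎

## 5 Conclusion and future work

With slightly random nodes, SBQ with the Gaussian kernel converges at the optimal rate, and so does every other selection rule. Without randomness, greediness does not guarantee a rate faster than $1/n$ in dimension three or more. For signed measures it guarantees only the Monte Carlo rate.

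Three questions remain open.

- What is the rate of exact, unperturbed maximization over a cube?
- Where between $n^{-1}$ and $n^{-1/2}$ does the worst case over probability measures lie?
- Can convergence be polynomially slow when $d=2$?

## 6 Appendix

### 6.1 Proof of Lemma 2

We apply the classical minimum modulus argument [14] along rays, as in [15]. We also use Pólya's theorem [16]: for a monic complex polynomial $p$ of degree $s\ge1$, the set $\{t\in\mathbb R:|p(t)|\le\theta^s\}$ has length at most $4\theta$.

Fix $y\in\partial B_r$ and put
$$g(t)=\rho^{-D}F(x_0+t(y-x_0)).$$
For complex $|t|\le\rho$, the argument of $F$ has norm at most $3r\rho=\sqrt D$. Hence $|g(t)|\le\rho^{-D}\exp(D/2)\le1$. Also $|g(0)|>\rho^{-2D}$.

Let $a_1,\dots,a_s$ be the zeros of $g$ in $|t|<2$, with multiplicity. Write $g=bg_0$, where
$$b(t)=\prod_{i=1}^s\frac{\rho(t-a_i)}{\rho^2-\bar a_it}.$$
Since $|b|=1$ on $|t|=\rho$, the maximum principle gives $|g_0|\le1$ on $|t|\le\rho$. Using $2\le\rho^{1/3}$, we get
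$$\rho^{-2D}<|g(0)|\le|b(0)|\le(2/\rho)^s\le\rho^{-2s/3},$$
so $s\le3D$.

The function $-\log|g_0|$ is nonnegative and harmonic on $|t|<2$, and $|g_0(0)|\ge|g(0)|$. For $t\in[0,1]$, Harnack's inequality therefore gives $|g_0(t)|\ge|g_0(0)|^3\ge\rho^{-6D}$. For the same $t$,
$$|b(t)|\ge(2\rho)^{-s}\prod_i|t-a_i|\ge\rho^{-4D}\prod_i|t-a_i|.$$
Together these yield
$$|F(x_0+t(y-x_0))|\ge\rho^{-9D}\prod_i|t-a_i|.$$

By Pólya's theorem, the product is at least $\theta^s\ge\theta^{3D}$ outside a set of $t$ of length at most $4\theta$. This is trivial if $s=0$.

In polar coordinates about $x_0$, normalized volume on $B_r$ has density $dt^{d-1}\le d$ along each ray. So the exceptional points make up at most a fraction $4d\theta$ of $B_r$. ∎

### 6.2 Proof of Theorem 1

*The good event.* Put
$$v=\frac{\zeta}{2K^2M^2\operatorname{vol}(B_R)}.$$
Call a pair $(S',S'')$ of $m$-tuples in $B_R$ *bad* if
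$$W(S',S'')=\Big\{x\in B_R:\ \widetilde P_{S'}(x)\le\max_{y\in S''}\widetilde P_{S'}(y)\Big\}$$
has volume at most $v$.

Fix $S'$, and consider the sublevel sets of $\widetilde P_{S'}$ in $B_R$ that have volume at most $v$. They are nested, so their union also has volume at most $v$. In a bad pair, every point of $S''$ lies in this union. Hence the bad pairs have Lebesgue measure at most $(v\operatorname{vol}(B_R))^m$.

By Assumption 1 and successive conditioning, any $2m$ of the points $X_j$ have joint density at most $K^{2m}$. So the probability that, for some $m$, two disjoint $m$-tuples of these points form a bad pair is at most
$$\sum_{m\ge1}\big(M^2K^2v\operatorname{vol}(B_R)\big)^m=\sum_{m\ge1}(\zeta/2)^m\le\zeta .$$
Assume from now on that there is no bad pair.

*Compression.* Let $D$ and $S$ be as in the theorem. Put
$$\theta=\exp(-\Lambda),\qquad E=\Big\lceil D\Big(9+\frac{3\Lambda}{\log\rho}\Big)\Big\rceil,\qquad m=\binom{E+d}{d}.$$
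By (4), $|S|\ge2(E+1)^d\ge2m$ and $M\ge D^d$. Take $S'$ from Lemma 1, and let $S''$ consist of $m$ other points of $S$.

Since $3\rho R=\sqrt D$, we have
$$\tau^2\le(3\rho)^{-2E}\sum_j\frac{D^j}{j!}=(3\rho)^{-2E}\exp(D).$$
Using $m+1\le2^{E+d}$, $d\le D$ and $E\ge9D$, we obtain
$$(m+1)\tau\le2^d\exp(D/2)(2/3)^E\rho^{-E}<\rho^{-E}\le\rho^{-9D}\theta^{3D}.$$
Let $\|F\|\le1$ with $F=0$ on $S$. Then $|F|<\rho^{-9D}\theta^{3D}$ on $W=W(S',S'')$, and $\operatorname{vol}(W)>v$.

*Propagation.* Let $|x_0|\le\sqrt D/24$. Put $r=\max(R,|x_0|)$ and $\rho_r=\sqrt D/(3r)$, so that $8\le\rho_r\le\rho$. Suppose that $|F(x_0)|>\rho_r^{-D}$. Lemma 2 then gives $\operatorname{vol}(W)\le4d\theta\operatorname{vol}(B_r)$. However,
$$4d\theta\operatorname{vol}(B_r)\operatorname{vol}(B_R)\le4d\theta(2r)^{2d}\le4d\theta(D/144)^d\le\frac{\theta M}2=\frac{\zeta}{2K^2M^2}.$$
This says that $\operatorname{vol}(W)\le v$, a contradiction.

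Thus $|F(x_0)|\le\rho_r^{-D}$. By (3), $P_S(x_0)\le\widetilde P_S(x_0)\le\rho_r^{-D}$. ∎

### 6.3 Proof of Proposition 1

The kernel is translation invariant, so we may center the cube or the Gaussian at the origin. Then $\exp(-|x|^2/2)\,d\mu\ge c\,d\nu$ for some $c>0$. Here $\nu$ is uniform on $[-s,s]^d$ in the first case and equals $N(0,s^2I)$ in the second, for some $s\le1$.

Let $E=\lceil dn^{1/d}\rceil$. Since $\binom{E+d}d>n$, some polynomial $q$ of degree at most $E$ vanishes on $S$ and has $\int q^2d\nu=1$. By (3), $e(S)\ge c/\|q^2\|$.

Write $[q]=\sum_\alpha|q_\alpha|\sqrt{\alpha!}$. The inequality $(\alpha+\beta)!\le2^{|\alpha|+|\beta|}\alpha!\beta!$ gives
$$\|q^2\|\le[q^2]\le2^E[q]^2.$$
Expand $q$ in the product orthonormal polynomials $\psi_\alpha$ of $\nu$. There are at most $2^{E+d}$ terms, so $[q]^2\le2^{E+d}\max_{|\alpha|\le E}[\psi_\alpha]^2$.

The absolute coefficients of the orthonormal Legendre polynomial of degree $j$ sum to at most $5^j$. So in the first case $[\psi_\alpha]\le(5/s)^E\sqrt{E!}$.

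In the orthonormal Hermite polynomial of degree $j$, the coefficient of $x^{j-2i}$ times $\sqrt{(j-2i)!}$ has absolute value
$$\binom j{2i}^{1/2}\frac{\sqrt{(2i)!}}{2^ii!}\le\binom j{2i}.$$
So in the second case $[\psi_\alpha]\le(2/s)^E$. Both bounds follow. ∎

### 6.4 Proof of Lemma 3

For $\varphi(t)=\varphi_1t+\dots+\varphi_Nt^N$, let $\gamma(t)=c+tu_1+\varphi(t)u_2$. Let $L_j$ be the $j$-th Taylor coefficient of $f(\gamma(t))$ at $t=0$. Then $L_0=f(c)$, and for $j\ge1$,
$$L_j=U_j+\varphi_jA,$$
where $U_j$ depends only on $\varphi_1,\dots,\varphi_{j-1}$.

The variable $L_j$ contains the term $\partial_1^jf(c)/j!$, while the earlier coefficients involve only derivatives of lower order. So for every $\varphi$, the variables $L_0,\dots,L_N$ and $(f(x))_{x\in T}$ are linearly independent.

Put $V_j=V-g_1-\dots-g_j\ge V/2$. We choose $\varphi_1,\varphi_2,\dots$ in turn so that
$$\operatorname{Var}(Z\mid T,L_0,\dots,L_j)=V_j.$$
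This holds for $j=0$. At step $j\ge1$, let primes denote residuals given $T,L_0,\dots,L_{j-1}$. We have
$$\|Z'-\lambda A'\|^2\le V/4<V_{j-1}=\|Z'\|^2.$$
Hence $\langle Z',A'\rangle\ne0$, and
$$\frac{\langle Z',A'\rangle^2}{\|A'\|^2}\ge V_{j-1}-V/4>g_j.\tag{5}$$

Observing $L_j$ reduces the variance by
$$\frac{\langle Z',U_j'+\varphi_jA'\rangle^2}{\|U_j'+\varphi_jA'\|^2}.$$
The denominator never vanishes, so this is continuous in $\varphi_j$. It is zero for one value of $\varphi_j$, and it tends to the left side of (5) as $\varphi_j\to\infty$. Therefore it equals $g_j$ for some $\varphi_j$.

With $\varphi$ fixed, let $Q=\{\gamma(i\eta):0\le i\le N\}$. The values of $f$ at any $j+1$ of these points span the same space as their divided differences of orders $0,\dots,j$. As $\eta\to0$, these divided differences converge in $L^2$ to $L_0,\dots,L_j$.

By the linear independence above, the corresponding orthogonal projections converge too. So $\operatorname{Var}(Z\mid T\cup Q')\to V_j$. There are finitely many subsets $Q'$, so one small $\eta$ works for all of them. ∎

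### 6.5 Proof of Proposition 2

*Construction.* Put
$$A=\partial_2f(c),\qquad\lambda=3\operatorname{Var}(A\mid T\cup\{c\})^{-1/2},\qquad h^2=\kappa/N,\qquad p_\pm=c+\lambda h^2u_2\pm hu_3.$$
Then $f(p_\pm)=Z\pm Y$, where $Y=(f(p_+)-f(p_-))/2$. Taylor expansion in $L^2$ gives
$$Z=f(c)+h^2\big(\lambda A+\tfrac12\partial_3^2f(c)\big)+O(h^4),\qquad Y=h\,\partial_3f(c)+O(h^3).$$

We have $\|\tfrac12\partial_3^2f(c)\|=\sqrt3/2<1$. So for large $N$,
$$\operatorname{Var}(Z-\lambda h^2A\mid T\cup\{c\})\le h^4,\qquad4h^4\le V\le16h^4,\qquad\operatorname{Var}(Y\mid T)\ge300\kappa h^2,$$
where $V=\operatorname{Var}(Z\mid T\cup\{c\})$.

Apply Lemma 3 with $g_1=\dots=g_{N-1}=2h^4/N$, $g_N=0$ and $\varepsilon=h^8/4$. It gives a set $Q\subset\Pi$ of $N+1$ points. Every nonempty $Q'\subset Q$ satisfies
$$h^4<e(T\cup Q')^2<17h^4.\tag{6}$$

*The gain of $p_\pm$.* Reflection in $\Pi$ acts isometrically on the span of $f$. It fixes $Z$ and the values of $f$ on $\Pi$, and it negates $Y$. Since $T\cup Q'$ is symmetric, conditioning on it acts separately on the even and odd parts.

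Thus the residuals of $Z$ and $Y$ are orthogonal, and the residual of $Y$ does not depend on $Q'$. Writing $e=e(T\cup Q')$, we get
$$G(p_\pm\mid T\cup Q')=\frac{e^4}{e^2+\operatorname{Var}(Y\mid T)}.\tag{7}$$

*The run.* There are four phases.

- At the first step, $e^2\to\operatorname{Var}(f(c)\mid T)>0$ as $h\to0$. By (7), choosing $p_\pm$ leaves a variance of order $h^2$. By (6), a point of $Q$ leaves less than $17h^4$. So a point of $Q$ is chosen.
- When $1\le|Q'|\le N-1$, every remaining point of $Q$ has gain greater than $2h^4/N-2\varepsilon>h^4/N$. By (6) and (7), the gain of $p_\pm$ is at most $289h^6/(300\kappa)<h^4/N$. So a point of $Q$ is chosen again.
- When $|Q'|=N$, the last point of $Q$ has gain less than $2\varepsilon<h^8$. The gain of $p_\pm$ exceeds $h^8$, because the denominator in (7) is at most one. So one of $p_\pm$ is chosen.
- The other of $p_\pm$ now reduces the variance to zero. By linear independence, the last point of $Q$ does not.

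*Removing ties.* All these inequalities are strict, so they survive a small movement of the points of $Q$ within their plane.

Fix $Q'$ with $|Q'|\le N-1$, and two further points $q,q'\in Q$. The difference
$$G(q\mid T\cup Q')-G(q'\mid T\cup Q')$$
is real analytic on the connected set of configurations of distinct points in the plane that avoid $T$. It is not identically zero, because the first gain is positive and the second tends to zero as $q'\to\infty$.

A generic small movement therefore removes all of these finitely many ties. Let $q_1,\dots,q_N$ be the selected points in order, and let $c'$ be the remaining one. By (6), $e(T\cup\{q_1,\dots,q_N\})>h^2=\kappa/N$. For large $N$, all the points lie outside $T$ and within distance $r$ of $c$. ∎

### 6.6 Proof of Theorem 2, second part

Put $h^2=1/(100n)$ and $p_\pm=\pm hu_2+u_3/2$, and let
$$\mu=\tfrac12\delta_0+\tfrac14(\delta_{p_+}-\delta_{p_-}).$$
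Scaling $\mu$ does not change the run. We therefore work with $2\mu$, for which $Z=f(0)+Y$ with $Y=(f(p_+)-f(p_-))/2$.

Let $\beta=\exp(-1/8)$, so that $1/5<1-\beta^2<1/4$. The kernel is a product over coordinates. Hence the variables
$$W_\pm=f(p_\pm)-\beta f(\pm hu_2)$$
are independent of $f|_\Pi$, and their covariance matrix is $1-\beta^2$ times that of $(f(p_+),f(p_-))$.

The variable $Y$ is independent of $f(0)$, so
$$V=\operatorname{Var}(Z\mid\{0\})=\frac{1-\exp(-2h^2)}2=h^2(1-o(1)).$$
Moreover,
$$\operatorname{Var}\big(Y-\beta h\,\partial_2f(0)\big)=(1-\beta^2)V+O(h^6)\le V/4.$$
Apply Lemma 3 with $T=\emptyset$, $c=0$, $N=n$, $g_j=V/(2n)$ and $\varepsilon=h^6$. Take $\mathcal X=Q\cup\{p_+,p_-\}$, which contains the support of $\mu$.

At the first step, a point of $Q$ leaves variance $O(h^2)$, while $p_\pm$ leaves $1-\beta^2+o(1)$. So a point of $Q$ is chosen.

Now let $Q'\subset Q$ be nonempty, and put $W=(W_++W_-)/2$. Then
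$$f(p_\pm)=\beta f(0)+W\pm Y+O(h^2)\quad\text{in }L^2.$$
The variable $W$ is orthogonal to $f|_\Pi$ and to $W_+-W_-$, and hence to the residual of $Z$ given $Q'$. The residual of $f(0)$ has norm at most $\varepsilon$, because $\|f(0)-f(q)\|\le|q|$. Also $\|Y\|\le h$. Therefore
$$|\operatorname{Cov}(Z,f(p_\pm)\mid Q')|\le(h+\varepsilon)(h+\varepsilon+O(h^2))\le2h^2 .$$

Since $P_{Q'}(p_\pm)^2\ge1-\beta^2>1/5$, the gain of $p_\pm$ is at most $20h^4=h^2/(5n)$. Every remaining point of $Q$ has gain at least $V/(2n)-2\varepsilon$, which is larger. So the first $n$ nodes all lie in $Q$. Returning from $2\mu$ to $\mu$, we obtain
$$e_n\ge\tfrac12\sqrt{V/2-\varepsilon}\ge\frac h3=\frac1{30\sqrt n}.\qquad∎$$

### 6.7 Proof of Theorem 3

We use one stability fact. If $\mu$ changes by a measure of total variation $t$, then $Z$ changes by at most $t$ in $L^2$. Hence every $e(S)$ and every $\sqrt{G(x\mid S)}$ changes by at most $t$.

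*The stages.* Start with $T_1=\emptyset$, $c_1=0$ and $r_1=w_1=1$. At stage $m$, apply Proposition 2 to $T_m$ and $c_m$ with radius $r_m/2$, and let $\kappa_m$ be its constant. Take $N_m$ so large that $n_m=|T_m|+N_m$ satisfies $\omega_{n_m}\le w_m\kappa_m/4$.

Let $\nu_m$ be the resulting two-point measure. Set
$$T_{m+1}=T_m\cup\{q_1,\dots,q_{N_m},p_+,p_-\},\qquad c_{m+1}=c'.$$
Then $T_{m+1}$ is symmetric and $c_{m+1}\in\Pi\setminus T_{m+1}$.

Stage $m$ visits finitely many node sets. At each of them the gain is continuous near $c_{m+1}$, and the choice is strict apart from the order of $p_\pm$. So we can choose $r_{m+1}\le r_m/2$ and $w_{m+1}\le w_m/2$ small enough that:

- the closed ball $C_{m+1}$ of radius $r_{m+1}$ about $c_{m+1}$ is disjoint from $T_{m+1}$;
- the choices of stage $m$ stay the same, up to the order of $p_\pm$, when all of $C_{m+1}$ is added to the candidates and $w_m\nu_m$ is changed by at most $2w_{m+1}$ in total variation;
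- $2w_{m+1}\le w_m\kappa_m/(2N_m)$.

*The instance.* Let $\mathcal X$ be the closure of $\bigcup_mT_m$, and let
$$\mu=\sum_mw_m\nu_m\Big/\sum_mw_m.$$
The balls $C_m$ are nested, so $\mathcal X\setminus T_{m+1}\subset C_{m+1}$ and $\mathcal X\subset B_1$.

Suppose the current node set is $T_m$. The measures $\nu_1,\dots,\nu_{m-1}$ are supported on $T_m$, so they no longer affect gains or errors. The measures $\nu_j$ with $j>m$ have total weight at most $2w_{m+1}$. Hence SBQ follows stage $m$ and reaches $T_{m+1}$. By induction, every run passes through every stage.

Finally, $\sum_mw_m\le2$, so for every $m$,
$$e_{n_m}\ge\frac12\Big(\frac{w_m\kappa_m}{N_m}-2w_{m+1}\Big)\ge\frac{w_m\kappa_m}{4N_m}\ge\frac{\omega_{n_m}}{n_m}.\qquad∎$$
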